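\documentclass{llncs}
\usepackage{amsmath}

\begin{document}
\title{A Short Analysis of the Margin Perceptron with Weight Shrinking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Panagiotakopoulos and Tsampouka showed that a margin perceptron which shrinks its weight vector at each update can approximate the maximum margin arbitrarily well in finitely many steps. We give short, self-contained proofs of both of their theorems, with the same hypotheses and constants. For constant shrinking, one bound on the length of the weight vector gives both the number of updates and the margin. For variable shrinking, the original analysis rests on a chain of three lemmas about sums of powers. Ours needs only Bernoulli's inequality, the trapezoidal rule and a telescoping sum. It also shows that in this case the margin estimate computed after the run always exceeds the one guaranteed in advance.
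\end{abstract}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\gd}{\gamma_{\rm d}}
\newcommand{\gp}{\gamma^{\prime}_{\rm d}}
\newcommand{\tc}{t_{\rm c}}

\section{Introduction}
Generalization bounds for linear classifiers favor hyperplanes which stay far from the training data \cite{Vap}. Rosenblatt's perceptron \cite{Ros} promises only to separate the data, but Novikoff's proof of that promise \cite{Nov} takes a few lines: the weight vector grows linearly along the optimal direction, while its squared length grows at most linearly. One would like the large margin descendants of the perceptron to be equally easy to analyze.

The oldest of these, the perceptron with margin \cite{DH}, has a guarantee which approaches half of the maximum margin \cite{KM}. Fractions arbitrarily close to one were later obtained by ROMMA \cite{LL} and ALMA \cite{Gen}, which alter the update, and by the margitron \cite{PT1} and the perceptron with dynamic margin \cite{PT3}, which alter only the condition that triggers it.

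Another possibility is to multiply the weight vector by a factor below one before adding a pattern to it, as in NORMA \cite{KSW}, Pegasos \cite{SSS} and the shifting perceptron \cite{CBG}. Panagiotakopoulos and Tsampouka \cite{PT} proved that such shrinking turns the perceptron with margin into an approximate maximum margin classifier. They gave one theorem for a constant factor and one for a variable factor. Both proofs start from Novikoff's two estimates, and most of the effort lies in combining them. For a variable factor this takes three inductive lemmas on sums of powers. The second requires checking the signs of all the coefficients of a binomial expansion, and the third depends on the other two. We know of no other proofs of these theorems.

Our aim is to combine Novikoff's estimates more economically, at no cost in the bounds. For constant shrinking we first eliminate the number $t$ of updates, which leaves a linear inequality for the length of the weight vector. For variable shrinking we follow $t$ times the squared length, whose increments can be compared directly with those of the squared sum of the step sizes. The tools have precedents. Weighting by $t$ before telescoping was used by Lacoste-Julien, Schmidt and Bach \cite{LSB} to simplify the analysis of the stochastic subgradient method. Comparing the increments of $(\sum_{j\le t}j^n)^2$ with $t^{2n+1}$ is a device found in work of Bennett \cite[Theorem 12]{Ben} and Gao \cite{Gao} on sums of powers. No result of these papers or of \cite{PT} is assumed below.

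Section 2 fixes the notation and defines the two algorithms. In Sect.~3 we prove the theorems and compare each proof with the original. Section 4 concludes.

\section{The Algorithms}
We keep the setting of \cite{PT}. The training patterns $\vec y_1,\dots,\vec y_m$ are vectors in a Euclidean space which have already been multiplied by their labels and which include the bias coordinate, if there is one. Let $R=\max_k\|\vec y_k\|$. The data are separable, so the maximum directional margin
$\gd=\max_{\|\vec u'\|=1}\min_k \vec u'\cdot\vec y_k$
is positive. We fix a unit vector $\vec u$ with
\begin{equation}
\label{gamma}
\vec u\cdot\vec y_k\ge\gd \qquad\text{for all } k \enspace.
\end{equation}

Both algorithms have a learning rate $\eta>0$ and a threshold $b>0$. They start from $\vec a_0=\vec 0$, and $\vec a_t$ denotes the weight vector after $t$ updates. Up to a rescaling, shrinking the old contributions is the same as enlarging the new ones, and as in \cite{PT} we write the algorithms in the latter form.

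The \emph{margin perceptron with constant shrinking} has a parameter $0<\lambda<1/\eta$ and shrinking factor $q=1-\eta\lambda$. When presented with $\vec y_k$ it sets
\begin{equation}
\label{alg1}
\vec a_{t+1}=\vec a_t+\eta q^{-t}\vec y_k
\qquad\text{if}\qquad
\vec a_t\cdot\vec y_k\le b\,q^{1-t} \enspace.
\end{equation}
The \emph{margin perceptron with variable shrinking} has an integer parameter $n\ge0$ and corresponds to the factor $(t/(t+1))^n$. It sets
\begin{equation}
\label{alg2}
\vec a_{t+1}=\vec a_t+\eta(t+1)^n\vec y_k
\qquad\text{if}\qquad
\vec a_t\cdot\vec y_k\le b(t+1)^n \enspace.
\end{equation}
A pattern which fails the condition causes no change.

The patterns are presented in any order in which each of them keeps recurring, and the algorithm has converged once none of them meets the condition. Convergence therefore follows from any bound on the values of $t$ that can be reached. We write $\tc$ for the total number of updates, which is at least $1$ because $b>0$. The margin of the final zero-threshold hyperplane and the fraction of $\gd$ that it represents are
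\[
\gp=\min_k\frac{\vec a_{\tc}\cdot\vec y_k}{\|\vec a_{\tc}\|}
\qquad\text{and}\qquad
f=\frac{\gp}{\gd} \enspace.
\]

\section{Theoretical Analysis}
Each theorem gives a bound on $\tc$, a before-run bound on $f$, and an after-run bound on $f$ which can be computed from the output. We treat constant shrinking first.

\begin{theorem}[{\cite[Theorem 1]{PT}}]
\label{theorem1}
Put $\delta=\eta R^2/b$ and $\epsilon=1-\lambda b/\gd^2$, and suppose that $\delta\le2$ and $\delta/(2+\delta)<\epsilon<1$. Then algorithm \eqref{alg1} converges, with
\begin{equation}
\label{tbound1}
\tc\le\frac{1}{\delta(1-\epsilon)}\frac{R^2}{\gd^2}
\ln\frac{4-(2+\delta)\epsilon+\delta}{(2+\delta)\epsilon-\delta} \enspace.
\end{equation}
Its output satisfies the before-run bound
\begin{equation}
\label{before1}
f>\frac{1}{2+\delta}+\frac{1-\epsilon}{2}
\end{equation}
and the after-run bound
\begin{equation}
\label{after1}
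f\ge\frac{1-q^{\tc}}{\lambda q^{\tc-1}}\frac{\gp}{\|\vec a_{\tc}\|} \enspace.
\end{equation}
\end{theorem}

\begin{proof}
Let $A=(1-\epsilon)(1+\delta/2)$. The hypothesis on $\epsilon$ says that $0<A<1$. In terms of $\vec v_t=\lambda q^{t-1}\vec a_t/\gd$, rule \eqref{alg1} is an averaging step:
\[
\vec v_{t+1}=q\vec v_t+(1-q)\vec y_k/\gd
\qquad\text{if}\qquad
\vec v_t\cdot\vec y_k/\gd\le1-\epsilon \enspace.
\]
By \eqref{gamma} and the identity $(1-q)R^2/\gd^2=\delta(1-\epsilon)$, every update satisfies
\begin{align*}
\vec u\cdot\vec v_{t+1}&\ge q\,\vec u\cdot\vec v_t+(1-q) \enspace,\\
\|\vec v_{t+1}\|^2&\le q^2\|\vec v_t\|^2+(1-q)(1-\epsilon)(2q+\delta)
\le q^2\|\vec v_t\|^2+(1-q^2)A \enspace,
\end{align*}
where the last step uses $(1+q)(1+\delta/2)-(2q+\delta)=(1-q)(1-\delta/2)\ge0$. Starting from $\vec v_0=\vec 0$ we get $1-\vec u\cdot\vec v_t\le q^t$ and $A-\|\vec v_t\|^2\ge Aq^{2t}$. Hence $r=\|\vec v_t\|$ obeys
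\begin{equation}
\label{pair}
r^2+Aq^{2t}\le A \qquad\text{and}\qquad 0<1-r\le q^t \enspace.
\end{equation}
Eliminating $q^t$ gives $r^2+A(1-r)^2\le A$, that is,
\begin{equation}
\label{radius}
r\le\frac{2A}{1+A} \enspace.
\end{equation}

It follows that $e^{-\eta\lambda t}\ge q^t\ge1-r\ge(1-A)/(1+A)$. As $\eta\lambda=\delta(1-\epsilon)\gd^2/R^2$, taking logarithms gives \eqref{tbound1}. At $t=\tc$ no pattern meets the condition, so
\[
f>\frac{1-\epsilon}{r}\ge\frac{(1-\epsilon)(1+A)}{2A}=\frac{1}{2+\delta}+\frac{1-\epsilon}{2} \enspace.
\]
The right-hand side of \eqref{after1} equals $f(1-q^{\tc})/r$, which is at most $f$ by \eqref{pair}. \qed
\end{proof}

\begin{remark}
Up to scaling and a simpler constant, \eqref{pair} is the pair of estimates used in \cite{PT}. There the length is eliminated first, and the margin is recovered by substituting the resulting real-valued bound on $t$ back into a geometric sum. Eliminating $q^t$ makes that second calculation unnecessary, since both \eqref{tbound1} and \eqref{before1} are read off \eqref{radius}.
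\end{remark}

We turn to variable shrinking, where no knowledge of $\gd$ is needed to set the parameters and where the saving in the proof is larger.

\begin{theorem}[{\cite[Theorem 2]{PT}}]
\label{theorem2}
For all $\eta,b>0$ and every integer $n\ge0$, algorithm \eqref{alg2} converges, with
\begin{equation}
\label{tbound2}
\tc\le\frac{(n+1)^2}{2n+1}\left(1+\frac{2b}{\eta R^2}\right)\frac{R^2}{\gd^2} \enspace.
\end{equation}
Its output satisfies the before-run bound
\begin{equation}
\label{before2}
f>\frac{2n+1}{2n+2}\left(1+\frac{\eta R^2}{2b}\right)^{-1}
\end{equation}
and the after-run bound
\begin{equation}
\label{after2}
f\ge\eta\sum_{j=1}^{\tc}j^n\,\frac{\gp}{\|\vec a_{\tc}\|} \enspace.
\end{equation}
\end{theorem}

\begin{proof}
Write $N_t=\|\vec a_t\|^2$, $S_t=\sum_{j=1}^t j^n$ and $D=(\eta^2R^2+2\eta b)/(2n+1)$. The $t$-th update adds $\eta t^n\vec y_k$ to a vector with $\vec a_{t-1}\cdot\vec y_k\le bt^n$. Together with \eqref{gamma} this gives
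\begin{equation}
\label{novikoff}
\|\vec a_t\|\ge\vec u\cdot\vec a_t\ge\eta\gd S_t
\qquad\text{and}\qquad
N_t-N_{t-1}\le(2n+1)Dt^{2n} \enspace.
\end{equation}
We claim that throughout the run
\begin{align}
N_t&\le Dt(t+1)^{2n} \enspace, \label{inv1}\\
tN_t&\le D(n+1)^2S_t^2 \enspace. \label{inv2}
\end{align}
Both hold at $t=0$. If \eqref{inv1} holds at $t-1$, then \eqref{novikoff} and Bernoulli's inequality give $N_t\le Dt^{2n+1}(1+2n/t)\le Dt(t+1)^{2n}$. This proves \eqref{inv1}, and with it the case $n=0$ of \eqref{inv2}. For $n\ge1$ the trapezoidal rule overestimates the integral of the convex function $x^n$, so
\[
\frac{S_{t-1}+S_t}{2}=\sum_{j=1}^t\frac{(j-1)^n+j^n}{2}\ge\int_0^t x^n\,dx=\frac{t^{n+1}}{n+1} \enspace.
\]
Since $N_{t-1}\le Dt^{2n+1}$ by \eqref{inv1}, we obtain
\begin{equation}
\label{step}
\begin{split}
tN_t-(t-1)N_{t-1}&=t(N_t-N_{t-1})+N_{t-1}\le2(n+1)Dt^{2n+1}\\
&\le D(n+1)^2t^n(S_t+S_{t-1})=D(n+1)^2(S_t^2-S_{t-1}^2) \enspace,
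\end{split}
\end{equation}
which telescopes to \eqref{inv2}.

Inserting $N_t\ge(\eta\gd S_t)^2$ into \eqref{inv2} gives $t\le D(n+1)^2/(\eta\gd)^2$, which is \eqref{tbound2}. Multiplying \eqref{inv1} by \eqref{inv2} and taking square roots gives $N_t\le D(n+1)(t+1)^nS_t$. At $t=\tc$ no pattern meets the condition, so $\gp>b(t+1)^n/\|\vec a_t\|$. Bounding $\gd$ by \eqref{novikoff}, we conclude that
\begin{equation}
\label{chain}
f\ge\frac{\eta S_t\,\gp}{\|\vec a_t\|}
>\frac{\eta b\,(t+1)^nS_t}{N_t}
\ge\frac{\eta b}{D(n+1)}
=\frac{2n+1}{2n+2}\left(1+\frac{\eta R^2}{2b}\right)^{-1} \enspace.
\end{equation}
This chain contains both \eqref{after2} and \eqref{before2}. \qed
\end{proof}

\begin{remark}
The Bernoulli step behind \eqref{inv1} is the one that proves Lemma 1 of \cite{PT}, applied here directly to the weight vector. The difference lies in \eqref{step}, which replaces both Lemma 2 and Lemma 3 of that paper. The induction for Lemma 3 multiplies its hypothesis by $(t+1)/t$. This leaves a term quadratic in $S_t$, which has to be controlled by an upper bound on $S_t$ and by the specially tailored lower bound of Lemma 2. Taking differences leaves only the linear expression $S_t+S_{t-1}$, which is exactly twice a trapezoidal sum.
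\end{remark}

\begin{remark}
The proof gives slightly more than Theorem \ref{theorem2} states. It is observed in \cite{PT} that the after-run bound is typically the sharper of the two. By \eqref{chain}, for variable shrinking it is strictly sharper on every run. Also, the argument never uses that $n$ is an integer, so the theorem holds for every real $n\ge1$.
\end{remark}

\section{Conclusions}
We have reproved all six bounds in the two theorems of \cite{PT} without auxiliary lemmas. With constant shrinking the rescaled weight vector stays in a ball of radius $2A/(1+A)$, and this radius determines the guarantees on both the number of updates and the margin. With variable shrinking each update increases $t\|\vec a_t\|^2$ by no more than it increases a fixed multiple of $S_t^2$. In both cases the guarantees are only a few lines away from Novikoff's estimates.

\end{document}
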